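\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\operatorname{err}}

\title{A Counting Proof of Dot-Product Preservation\\ for Bloom Filter Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In hyperdimensional computing (HDC), a Bloom filter can encode categorical data without a stored codebook. The main theorem of \citet{thomas2022} supports this practice by bounding the distortion of all dot-products at once. Its proof rests on Freedman's martingale inequality. We give a self-contained counting proof: the distortion is at most the size of a forest of hash collisions, and a given forest with $j$ edges occurs with probability $d^{-j}$ in dimension $d$. The only probabilistic tools are Markov's inequality and the union bound. The printed inequality turns out to be false for some parameters. We prove it verbatim in a range that suffices for its application to learning, and we prove a corrected form for all parameters, which is stronger than what the original argument yields.
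\end{abstract}

\section{Introduction}

Hyperdimensional computing (HDC) replaces each input $x$ by a long, low-precision vector $\phi(x)$, on which simple learning rules are then run \citep{kanerva2009}. When $x$ is a set of $s$ symbols from an alphabet of size $m$, the usual encoder stores a random vector for every symbol, which is impractical for large $m$. \citet{thomas2022} propose to use a Bloom filter instead \citep{bloom1970}. Their main theorem says that, after scaling, the dot-product of two filters is close to the size of the intersection of the underlying sets. It follows that well separated classes remain linearly separable after encoding.

The difficulty in proving such a result is that hash collisions are dependent: if $v$ collides with $w$, and $w$ with $z$, then $v$ collides with $z$. The analyses we know of that give exponential tail bounds handle this by martingale methods. However, dependence arises only around \emph{cycles} of collisions, and cycles are never needed to account for the error. It is therefore enough to count forests. Our contributions are:
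\begin{itemize}
\itemsep0em
\item A proof of dot-product preservation that uses no conditioning, no martingale and no imported concentration inequality (Theorem \ref{thm:main}). Like the original, it covers all pairs of inputs simultaneously and assumes only $2s$-wise independence.
\item A correction to the statement. The printed inequality fails with probability one for some parameters, so it cannot be proved unconditionally (Proposition \ref{prop:sharp}). Our replacement holds for all parameters, and for $s\ge2$ neither of its two multipliers can be lowered.
\item A check that the correction preserves the learning guarantee, with the original margin condition and the original orders of dimension and number of hash-functions (Corollary \ref{cor:sep}).
\end{itemize}
The whole proof of the main theorem is in Appendix \ref{app:main}. It does not depend on the other results.

\section{Background and Related Work}

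This section recalls the hashing model, and then describes the earlier proofs and the ideas we borrow.

\subsection{Hashing}

Write $[d]=\{1,\dots,d\}$. A fully random function on a large alphabet is too expensive to store, so one works with limited independence.

\begin{definition}
\textbf{$p$-Independent Family.} A family of functions $\A\to[d]$ is $p$-independent if the values of a uniformly random member at any $p$ or fewer distinct symbols are independent and uniform in $[d]$.
\end{definition}

\subsection{Related Work on Dot-Products of Bloom Filters}

It has long been known that Bloom filters can estimate intersections \citep{broder2004}. The closest work to ours is \citet{thomas2022}, from which we take the plan of charging the error to collisions and finishing with a union bound. That proof reveals the hash values one at a time, bounds the conditional mean and variance of the indicator that each value is new, and applies the inequality of \citet{freedman1975}.

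\citet{pratap2019} treat a single hash-function using the Azuma--Hoeffding inequality. They split two sets into a shared part and two private parts, as we also do. With $k$ hash-functions, that method gives a uniform deviation of order $s\sqrt{\log(m/\delta)/k}$ at confidence $1-\delta$, which is too large for the present purpose. \citet{clarkson2023} analyze intersection estimates using a Bernstein-type version of McDiarmid's inequality, and \citet{besta2022} bound the mean squared error of a related estimator. These three works apply a nonlinear correction to the dot-product, whereas our subject is the uncorrected dot-product seen by a linear classifier.

\subsection{Related Work on Tail Bounds by Counting}

Counting the colorings under which given edges have equally colored ends goes back to \citet{whitney1932}. Bounding an upper tail by counting families of independent events is the method of \citet{erdos1990} and \citet{janson1990}; see also \citet{schmidt1995} on binomial moments. Our Lemma \ref{lem:forest} is a special case of Janson's lemma in the form stated by \citet[Lemma 2]{baron2019}. We claim no novelty for it, and prove it from scratch in a few lines. What we add is the reduction of both sides of the Bloom filter error to forests, in Equation \ref{eqn:sandwich}.

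\section{Problem Formulation and Data Model}
\label{sec:model}

Fix positive integers $s,k,d$, an alphabet $\A$ of size $m\ge 2s$, and $\delta\in(0,1)$. Logarithms are natural. An \emph{input} is a set $x\subset\A$ of size $s$. Its indicator vector is $b(x)\in\{0,1\}^m$, so that $b(x)\cdot b(x')=|x\cap x'|$. Draw $\psi_1,\dots,\psi_k:\A\to[d]$ independently and uniformly from a $2s$-independent family. The Bloom filter $\phi(x)\in\{0,1\}^d$ has $\phi(x)_i=1$ exactly when $\psi_j(a)=i$ for some $a\in x$ and $j\in[k]$. We wish to bound:
\[
\err(x,x')=\frac1k\,\phi(x)\cdot\phi(x')-b(x)\cdot b(x').
\]
The bounds are expressed in terms of:
\[
\beta=\frac{s^2k}{2d},\qquad
\epsilon=\max\left\{\sqrt{\frac{2s^3}{d}\log\frac m\delta},\ \frac{4s}{3k}\log\frac m\delta\right\},\qquad
\Delta=\beta+\epsilon.
\]
In this notation, the main theorem of \citet[Section 4.2.2]{thomas2022} asserts that, with probability at least $1-\delta$:
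\begin{equation}
\label{eqn:printed}
|\err(x,x')-\beta|\le\epsilon.
\end{equation}
One may read this as a claim about each fixed pair, or about all pairs at once. Our theorem uses the stronger reading, and our counterexample applies even to the weaker one.

\section{Encoding Categorical Data with Bloom Filters}

We first state the main result, then explain why a correction is needed, and finally turn to classification.

\subsection{Preserving Dot-Products}

\begin{theorem}
\label{thm:main}
In the setting of Section \ref{sec:model}:
\begin{enumerate}
\item[(a)] For all values of the parameters, with probability at least $1-\delta$, every pair of inputs satisfies $|\err(x,x')|\le2\Delta$ and, if $s\ge2$, the sharper bound:
\[
-\Delta\le\err(x,x')\le2\Delta.
\]
\item[(b)] If $d\ge 8sk^2/\log(m/\delta)$, then with probability at least $1-\delta$, every pair of inputs satisfies Equation \ref{eqn:printed}.
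\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. The idea is to regard hash evaluations as vertices, and their values as colors. The dot-product falls short when evaluations on shared symbols repeat a color, and one path through each color class records that loss. It overshoots when the private parts of $x$ and $x'$ share a further color, and one edge for each such color records that gain. In both cases the record is a forest.

\subsection{Why a Correction is Needed}

\begin{proposition}
\label{prop:sharp}
In the setting of Section \ref{sec:model}:
\begin{enumerate}
\item[(a)] If $d<sk^2/(8\log(m/\delta))$, then Equation \ref{eqn:printed} fails at $x=x'$, for every choice of hash-functions.
\item[(b)] Fix $s,m,\delta$ and disjoint inputs $x,x'$, and let $k\to\infty$ with $d=\lceil k^{3/2}\rceil$. Then, in probability, $\err(x,x)/\Delta\to-1$ and $\err(x,x')/\Delta\to2$.
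\end{enumerate}
\end{proposition}

Appendix \ref{app:sharp} contains the proof. For a concrete instance of (a), take $s=10$, $k=1000$, $d=50{,}000$, $m=10^7$ and $\delta=0.01$. Then $\beta=1$ and $\epsilon<0.92$, while $\err(x,x)\le0$ always. Part (b) shows that neither multiplier in $[-\Delta,2\Delta]$ can be improved. The next two remarks compare Theorem \ref{thm:main} with the original proof and the original statement.

\begin{remark}
The original proof applies a collision bound for $s$ symbols to $x\cup x'$, which may have $2s$ symbols. It also controls $|\err|$ rather than $|\err-\beta|$. With $2s$ in place of $s$, it yields:
\[
|\err(x,x')|\le4\beta+\max\left\{4\sqrt{\frac{s^3}{d}\log\frac m\delta},\ \frac{8s}{3k}\log\frac m\delta\right\}.
\]
The right side exceeds $2\Delta$, so Theorem \ref{thm:main}(a) is stronger for every choice of parameters.
\end{remark}

\begin{remark}
\label{rem:window}
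Equation \ref{eqn:printed} is true when $d\log(m/\delta)/(sk^2)$ is at least $8$, and false when this ratio is below $1/8$. In between, we do not decide whether the printed constants are valid. There $\beta\le\epsilon$, so Theorem \ref{thm:main}(a) gives Equation \ref{eqn:printed} with $3\epsilon$ on the right ($5\epsilon$ if $s=1$).
\end{remark}

\subsection{Preserving Separability}

\citet[Section 3]{thomas2022} show that errors in $[-\Delta,\Delta]$ preserve linear separability when $\Delta<\gamma/6$, where $\gamma$ is the squared distance between the convex hulls of the classes. With a different intercept, their classifier tolerates our wider interval under the same condition.

\begin{corollary}
\label{cor:sep}
Let $\Z,\Z'$ be nonempty collections of inputs, and let $\gamma>0$ be the squared distance between the convex hulls of $b(\Z)$ and $b(\Z')$. Suppose that $s\ge2$, or that $d\ge8sk^2/\log(m/\delta)$. If $\Delta<\gamma/6$, then with probability at least $1-\delta$, there are $\theta\in\R^d$ and $\nu\in\R$ for which $\theta\cdot\phi(x)+\nu$ is positive on $\Z$ and negative on $\Z'$. The hypotheses are met by:
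\[
k=\left\lceil\frac{9s}{\gamma}\log\frac m\delta\right\rceil,\qquad
d=\left\lceil\frac{8sk^2}{\log(m/\delta)}\right\rceil=O\left(\frac{s^3}{\gamma^2}\log\frac m\delta\right).
\]
\end{corollary}

Appendix \ref{app:sep} contains the proof. These are the orders of $k$ and $d$ that \citet{thomas2022} give for classifying all inputs. They lie in the range where Theorem \ref{thm:main}(b) proves the printed inequality verbatim.

\section{Conclusion and Discussion}

The distortion of a Bloom filter encoding is witnessed by a forest of collisions, and the edges of a forest collide independently. This reduces dot-product preservation to counting. It also explains the shape of the correct bound: losses come from a clique with about $(sk)^2/2$ edges, while gains come from a bipartite graph with up to $(sk)^2$ edges. The bias therefore moves from about $-\beta$ for identical inputs to about $2\beta$ for disjoint ones, and no single center describes every pair.

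\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

In a graph with colored vertices, a \emph{collision forest} is an acyclic set of edges, each of which joins two vertices of the same color. Its size is its number of edges.

\begin{lemma}
\label{lem:forest}
Color the vertices of a graph with at most $\mu d$ edges independently and uniformly from $[d]$, and let $R$ be the largest size of a collision forest. Then, for all $\lambda\ge0$ and $t\in\R$:
\[
\Pr(R\ge t)\le\exp\left(\mu(e^\lambda-1)-\lambda t\right).
\]
\end{lemma}

\begin{proof}
An acyclic set of $j$ edges divides the $n$ vertices into $n-j$ components, so it is a collision forest with probability $d^{n-j}/d^n=d^{-j}$. There are at most $(\mu d)^j/j!$ such sets, and a largest collision forest contains $\binom Rj$ collision forests of size $j$. Hence:
\begin{equation}
\label{eqn:moments}
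\E\binom Rj\le\frac{\mu^j}{j!}.
\end{equation}
Multiplying by $(e^\lambda-1)^j$ and summing over $j\ge0$ gives $\E e^{\lambda R}\le\exp(\mu(e^\lambda-1))$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put:
\[
\mu=k\beta=\frac{(sk)^2}{2d},\qquad \ell=s\log\frac m\delta,\qquad u=k\epsilon=\max\left\{2\sqrt{\mu\ell},\ \tfrac43\ell\right\}.
\]
The number $N=\binom ms$ of inputs satisfies $Ne^{-\ell}\le\delta/s!$.

\medskip
\noindent\textbf{Reduction to forests.} Give $(a,j)\in\A\times[k]$ the color $\psi_j(a)$. Let $G(x,x')$ be the simple graph on $(x\cup x')\times[k]$ whose edges are the pairs $\{v,v'\}$ with $v\in x\times[k]$, $v'\in x'\times[k]$ and $v\ne v'$. Let $R(x,x')$ be the largest size of a collision forest in it. The graph involves at most $2s$ symbols, so its colors are independent and uniform. It has at most $(sk)^2=2\mu d$ edges, and $\binom{sk}2\le\mu d$ edges when $x=x'$. Thus Lemma \ref{lem:forest} applies to every $R(x,x')$ with parameter $2\mu$, and to $R(x,x)$ with parameter $\mu$.

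The dot-product $D=\phi(x)\cdot\phi(x')$ counts the colors seen on both $x\times[k]$ and $x'\times[k]$. Let $c$ be the number of colors on $(x\cap x')\times[k]$. One path through each color class of this set gives a collision forest of size $k|x\cap x'|-c$ in $G(x,x)$. Each of the other $D-c$ common colors appears on both $(x\setminus x')\times[k]$ and $(x'\setminus x)\times[k]$. One edge for each of these colors gives a matching, and so a collision forest, of size $D-c$ in $G(x,x')$. Since $k\err(x,x')$ is the second size minus the first:
\begin{equation}
\label{eqn:sandwich}
-R(x,x)\le k\err(x,x')\le R(x,x').
\end{equation}

\noindent\textbf{Part (a).} Take $\lambda=2\ell/u$, so that $\lambda\le3/2$ and $\mu\lambda^2\le\ell$. We have $e^\lambda-1-\lambda\le\lambda^2$, because $(e^\lambda-1-\lambda)/\lambda^2$ is increasing for $\lambda>0$ and $e^{3/2}<19/4$. Therefore $\mu(e^\lambda-1)-\lambda(\mu+u)\le\mu\lambda^2-\lambda u\le-\ell$. As $\mu+u=k\Delta$, the lemma gives:
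\[
\Pr\left(R(x,x')\ge2k\Delta\right)\le e^{-2\ell},\qquad
\Pr\left(R(x,x)\ge k\Delta\right)\le e^{-\ell}.
\]
The $N^2$ events of the first kind, including those with $x=x'$, have total probability at most $(\delta/s!)^2\le\delta$. Outside them, Equation \ref{eqn:sandwich} gives $|\err|\le2\Delta$ for all pairs. If $s\ge2$, we also exclude the $N$ events of the second kind, for a total probability of at most $\delta^2/4+\delta/2\le\delta$, and obtain $\err\ge-\Delta$.

\medskip
\noindent\textbf{Part (b).} The hypothesis says that $\mu\le\ell/16$, so $u=4\ell/3$. Take $\lambda=5/2$, for which $e^\lambda-1<45/4$. By the lemma, each of the events:
\[
R(x,x')\ge u+\mu\quad(x\ne x'),\qquad R(x,x)\ge u-\mu
\]
has probability at most $\exp(20\mu-10\ell/3)\le e^{-2\ell}$. These $N^2$ events have total probability at most $\delta$. Outside them, Equation \ref{eqn:sandwich} gives $\mu-u\le k\err\le\mu+u$ for all pairs, which is Equation \ref{eqn:printed}.
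\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
We keep the notation $\mu,\ell,u$. In (a), the hypothesis says that $\mu>4\ell$, so $u<\mu$ and $\epsilon<\beta$. A filter has at most $sk$ ones, so $\err(x,x)\le0$. Hence $|\err(x,x)-\beta|\ge\beta>\epsilon$.

For (b), put $n=sk$. Then $n/d\to0$ and $\mu\to\infty$, while $\ell$ is fixed, so $k\Delta=\mu+u\sim\mu$. A given coordinate of a filter equals one with probability:
\[
\rho=1-\left(1-\frac1d\right)^n=\frac nd-(1+o(1))\frac{n^2}{2d^2}.
\]
The filters of the disjoint inputs $x,x'$ are independent. So the nonnegative integers $Y_1=-k\err(x,x)$ and $Y_2=k\err(x,x')$ have means $n-d\rho\sim\mu$ and $d\rho^2\sim2\mu$. By Equations \ref{eqn:moments} and \ref{eqn:sandwich}, $\E[Y_i(Y_i-1)]\le(i\mu)^2$ for $i=1,2$. Therefore:
\[
\operatorname{Var}(Y_i)\le(i\mu)^2+\E Y_i-(\E Y_i)^2=o(\mu^2),
\]
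and Chebyshev's inequality gives $Y_i/\mu\to i$ in probability.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sep}}
\label{app:sep}

\begin{proof}
By Theorem \ref{thm:main}, with probability at least $1-\delta$, all errors lie in one interval of length at most $3\Delta$. Write a closest pair of points of the two hulls as convex combinations $p=\sum_{y\in\Z}\alpha_yb(y)$ and $q=\sum_{y\in\Z'}\alpha'_yb(y)$, and set:
\[
\theta=\frac1k\sum_{y\in\Z}\alpha_y\phi(y)-\frac1k\sum_{y\in\Z'}\alpha'_y\phi(y),\qquad
\nu=-\frac12(p-q)\cdot(p+q).
\]
For any input $x$, the quantity $\theta\cdot\phi(x)-(p-q)\cdot b(x)$ is a difference of two weighted averages of errors, so its absolute value is at most $3\Delta<\gamma/2$. If $x\in\Z$, then $(p-q)\cdot(b(x)-p)\ge0$, since $p$ is the point of its hull nearest to $q$. Thus $(p-q)\cdot b(x)+\nu\ge\gamma/2$, and so $\theta\cdot\phi(x)+\nu>0$. Exchanging the classes negates $\theta$ and $\nu$, which gives the claim for $\Z'$.

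For the displayed $k$ and $d$, we have $\mu\le\ell/16$ and $k\ge9\ell/\gamma$. Hence $\Delta\le(\frac1{16}+\frac43)\frac\gamma9<\frac\gamma6$. Finally, $\gamma\le2s$ and $m\ge2$ imply $9\ell/\gamma\ge1$, so rounding changes $k$ and $d$ by at most constant factors.
\end{proof}

\end{document}
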